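# Synchronisation in Discrete Particle Markov Chain Monte Carlo Methods for Switching State-Space Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The discrete particle filter (DPF) is a standard tool for inference in switching state-space models (SSSM), and it underlies the particle Markov chain Monte Carlo methods of Whiteley et al. (2010). It never duplicates a particle. We ask whether its particles can nevertheless become redundant, and show that with the lexicographic ordering specified by those authors they do. For a class of stable SSSM which includes their exchange rate model, and for every number $N$ of particles, there is an almost surely finite time after which all the particles choose the same regimes for ever. As a result, the filter does not converge uniformly in time, and its mean log-likelihood error per observation is asymptotically that of a single particle. Beyond an initial stretch of the data, particle Gibbs with backward sampling reduces to one-at-a-time Gibbs sampling. For the Gaussian change-point model with signal-to-noise ratio $\sigma^2$, we prove that $T$ observations require at least $T^{\sigma^4/(1+2\sigma^2)-o(1)}$ particles. Ordering the paths by their most recent regimes costs nothing and removes the phenomenon. In the change-point model $N\gg T\log T$ then suffices for every $\sigma$.

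## 1 Introduction

In a switching state-space model (SSSM), a finite-valued latent process selects the coefficients of a linear Gaussian system. Each sequence of regimes has its own Kalman filter, so exact inference involves exponentially many filters. The discrete particle filter (DPF) of Fearnhead (1998) and Fearnhead and Clifford (2003) retains $N$ of them. At each step it extends every retained path in all possible ways and then prunes at random, using a single uniform variable. The scheme remains in use, recently for language models (Snæbjarnarson et al., 2026).

Whiteley et al. (2010) placed the DPF within the particle Markov chain Monte Carlo (PMCMC) framework of Andrieu et al. (2010). They obtained a particle marginal Metropolis–Hastings (PMMH) sampler and a particle Gibbs (PG) sampler with backward sampling, as alternatives to the one-at-a-time updates of Carter and Kohn (1996) and Gerlach et al. (2000). To make the pruning step precise, they listed the paths in lexicographic order. This is also the order produced by looping first over parents and then over regimes.

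For standard particle filters, the benefit of increasing $N$ is well understood under mixing conditions. Filtering errors vanish uniformly in time (Del Moral, 2004), and $N$ proportional to the record length controls the likelihood estimate (Cérou et al., 2011; Bérard et al., 2014). Backward sampling also has quantitative guarantees (Lee et al., 2020). These results use conditionally independent particle moves, which the DPF does not have. Its particles are always distinct as paths, but does this make them behave as $N$ different particles?

Systematic resampling, on which the pruning is based, is known to be sensitive to ordering. Douc et al. (2005) gave an input for which its variance does not vanish, and Gerber et al. (2019, Proposition 1) constructed inputs for which it is inconsistent. These are the closest results to ours that we know. They concern one resampling step applied to a specially arranged population. They do not say whether a filter run on data from its own model ever produces such a population, or whether it would recover afterwards.

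The main contribution of this article is to show that the DPF produces the worst arrangement by itself, and eventually stays in it. Its particles lock together, like Markov chains driven by a common uniform variable in the construction of Propp and Wilson (1996). The PMCMC algorithms remain valid, but on long records they perform as they would with $N=1$. We also show that the opposite ordering is a remedy. The idea of sorting before resampling goes back to Kitagawa (1996), and was analysed by Gerber et al. (2019). For change-point models, Fearnhead and Liu (2007) sort by the time of the last change and bound the error of one resampling step. Our bounds concern the whole likelihood estimate.

Section 2 describes the models and Section 3 the algorithms. Section 4 states the general results. Section 5 applies them to an exchange rate model and gives quantitative results for a change-point model. Section 6 discusses limitations and open questions. Proofs are in the appendices.

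## 2 Switching state-space models

### 2.1 Model

Let $\{X_n\}_{n\ge1}$ be a Markov chain on an ordered set $\mathcal X$ of $r\ge2$ regimes, with initial law $\nu$ and transition probabilities $f$. Let $Z_0$ be Gaussian and
$$
Z_n=A(X_n)Z_{n-1}+B(X_n)V_n+F(X_n)u_n,\qquad
Y_n=C(X_n)Z_n+D(X_n)V_n'+G(X_n)u_n .
$$
The $V_n,V'_n$ are standard Gaussian vectors, independent of each other, of $Z_0$ and of $\{X_n\}$. The observations $Y_n$ are scalar, and $u_n$ is a bounded deterministic input. The static parameter is fixed and omitted from the notation. For a path $z$, we write $f(b|z)$ for the probability of moving from its last regime to $b$, with $f(\cdot|\varnothing)=\nu$.

### 2.2 Kalman filtering along a path

Given $X_{1:n}=x\in\mathcal X^n$ and $Y_{1:n-1}$, the observation $Y_n$ has a Gaussian density $g_n(\cdot|x)$ with mean $\mu_n(x)$ and variance $s_n(x)$. The innovation is $e_n(x)=Y_n-\mu_n(x)$. The filtering mean, filtering covariance and gain are $m_n(x)$, $\Sigma_n(x)$ and $K_n(x)$, and
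$$\Lambda_n(x)=\{I-K_n(x)C(x_n)\}A(x_n).$$
The quantities $s_n,\Sigma_n,K_n,\Lambda_n$ do not depend on the data. For $t<n$, notation such as $m_t(x)$ means $m_t(x_{1:t})$.

## 3 Inference techniques for switching state-space models

### 3.1 The discrete particle filter

We use the random support sets of Whiteley et al. (2010). Start from $\mathbf S_0'=\{\varnothing\}$ and $w_0=1$.

---

**DPF algorithm.** At times $n=1,2,\dots$

* Set $\mathbf S_n=\mathbf S'_{n-1}\times\mathcal X$ and
$$
\widehat p_n(y)=\sum_{(z,b)\in\mathbf S_n}w_{n-1}(z)f(b|z)g_n(y|z,b),\qquad
W_n(z,b)=\frac{w_{n-1}(z)f(b|z)g_n(Y_n|z,b)}{\widehat p_n(Y_n)} .
$$
* If $|\mathbf S_n|\le N$, set $\lambda_n=\infty$. Otherwise let $\lambda_n$ solve $\sum_{x\in \mathbf S_n}1\wedge\lambda_nW_n(x)=N$. Set $\pi_n=1\wedge\lambda_nW_n$.
* Starting from $0$, lay half-open intervals of lengths $\pi_n(x)$ end to end, in the lexicographic order of $x\in\mathbf S_n$. Given $U_n\in[0,1]$, let $\mathbf S'_n$ consist of the paths whose interval meets $U_n+\mathbb Z$.
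* Give each survivor the weight $w_n(x)=W_n(x)/\pi_n(x)$.

---

A path with $\pi_n(x)=1$ always survives and shifts the later intervals by an integer. The pruning is therefore the same as the step called stratified resampling by Whiteley et al. (2010), in which such paths are first set aside. There are $N\wedge r^n$ survivors, their weights sum to one, and
$$
w_n(x)=W_n(x)\vee\lambda_n^{-1},\qquad \lambda_n\ge N. \tag{1}
$$
The likelihood estimate and its ratio to the true likelihood are
$$\widehat p^{\,N}(Y_{1:T})=\prod_{n=1}^T\widehat p_n(Y_n),\qquad \mathcal R_T=\frac{\widehat p^{\,N}(Y_{1:T})}{p(Y_{1:T})}.$$

### 3.2 The conditional DPF

We consider two probability laws. Under both, $(X,Z,Y)$ follows the model.

* Under $\mathbb P$, the $U_n$ are independent uniform variables, independent of the model. This is the ordinary DPF.
* Under $\mathbb Q$, each $U_n$ is drawn uniformly from the values for which $X_{1:n}$ survives. This is the conditional DPF with reference path $X$.

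The law $\mathbb Q$ describes the PMMH and PG samplers at stationarity. This remains true, conditionally on the current parameter value, when the parameter is sampled and the data come from the prior predictive distribution.

Put $\mathcal F_n=\sigma(Y_{1:n},U_{1:n})$ and $\mathcal G_n=\sigma(Y_{1:n},U_{1:n-1})$. The next lemma is a sequential form of the identity behind Theorem 1 of Whiteley et al. (2010).

**Lemma 1.** *Under $\mathbb Q$, the variable $U_n$ is uniform given $\mathcal G_n$, and $Y_n$ has density $\widehat p_n$ given $\mathcal F_{n-1}$. The path $X_{1:n}$ has law $W_n$ given $\mathcal G_n$ and law $w_n$ given $\mathcal F_n$. In particular, $d\mathbb Q/d\mathbb P=\mathcal R_T$ on $\mathcal G_T$.*

We measure the error of the likelihood estimate by
$$\mathcal D_T^N=\mathbb E_{\mathbb Q}\log\mathcal R_T .$$
This is the mean amount by which a stationary PMMH chain overestimates the log-likelihood. In the log-normal approximation of Pitt et al. (2012), it is half the variance of the log-likelihood estimate.

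When $N=1$, the only survivor under $\mathbb Q$ is $X_{1:n}$. Then $\widehat p_n$ equals $\widehat p^{\,1}_n:=p(\cdot|X_{1:n-1},Y_{1:n-1})$, and $\mathcal D^1_T$ is a sum of conditional mutual informations:
$$\mathcal D_T^1=\sum_{n=1}^T I(X_{1:n-1};Y_n\,|\,Y_{1:n-1}).$$

### 3.3 Backward sampling and one-at-a-time updates

After running the conditional DPF, the PG sampler builds a new path $X'_{1:T}$. For $n=T,\dots,1$, it draws $x\in\mathbf S_n$ with probability proportional to
$$W_n(x)\,p(X'_{n+1:T},Y_{n+1:T}\,|\,x,Y_{1:n})$$
and sets $X_n'=x_n$.

We compare this with a one-at-a-time Gibbs sweep started from the same path. For $n=T,\dots,1$, the sweep draws $X''_n$ from $p(x_n|Y_{1:T},X_{1:n-1},X''_{n+1:T})$. The two updates coincide when $N=1$.

## 4 Synchronisation of discrete particle methods

### 4.1 The filter

Let $\tau$ be the smallest $n$ such that, for every $t\ge n$, the set $\mathbf S'_t$ consists of $N$ paths of weight $1/N$ and
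$$\mathbf S'_{t+1}=\mathbf S'_t\times\{\xi_{t+1}\}\quad\text{for some }\xi_{t+1}\in\mathcal X .$$
Set $\tau=\infty$ if there is no such $n$. We call $\tau$ the *synchronisation time*. After it, the particles are $N$ fixed prefixes followed by one common continuation.

To see why this can happen, suppose that all survivors have the same weight, last regime and Kalman statistics. The children of each survivor then occupy an interval of length exactly one, and all these intervals are subdivided identically. The lattice $U_n+\mathbb Z$ picks the same child from each, so the situation repeats. The difficulty is to show that an arbitrary population comes close enough to this configuration to be captured by it.

We use the following assumptions.

**(A1)** All initial and transition probabilities of $\{X_n\}$ are positive.

**(A2)** There are $c<\infty$ and $\rho\in(0,1)$ such that, for all $0\le i<n$ and $x\in\mathcal X^n$,
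$$\|\Sigma_n(x)\|\le c,\qquad s_n(x)\ge1/c,\qquad\|\Lambda_n(x)\cdots\Lambda_{i+1}(x)\|\le c\rho^{n-i}.$$
Moreover, either (i) $A$ and $C$ do not depend on the regime, or (ii) $\max_b\|A(b)\|<1$.

**(A3)** There are $a\in\mathcal X$, $k\ge1$ and $\gamma>0$ such that $s_n(x)\ge s_n(x')+\gamma$ whenever $x\in\mathcal X^n$ ends with $k$ copies of $a$ and $x'\in\mathcal X^n$ does not end with $a$.

Assumption (A2) is stability of the Kalman filters, and (A3) says that one regime is the noisiest. Section 5.1 gives sufficient conditions in terms of the model matrices.

**Theorem 1.** *Assume (A1)–(A3).*

1. *For every $N$, we have $\tau<\infty$ almost surely under both $\mathbb P$ and $\mathbb Q$.*
2. *There is $\epsilon>0$ such that, for every $N$,*
$$\liminf_{n\to\infty}\ \mathbb E_{\mathbb P}\Big|\sum_{x\in\mathbf S_n}W_n(x)\,\mathbb I[x_{n-1}=a]-\mathbb P(X_{n-1}=a|Y_{1:n})\Big|\ge\epsilon .$$

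Thus the DPF is exact at any fixed time once $N$ is large enough, but it does not converge uniformly in time, even at lag one.

### 4.2 The PMMH and PG samplers

**Theorem 2.** *Assume (A1)–(A3), and fix any $N$.*

1. *Under $\mathbb Q$, the ratio $\widehat p^{\,N}(Y_{1:T})/\prod_{n\le T}\widehat p^{\,1}_n(Y_n)$ converges almost surely to a finite positive limit. Moreover,*
$$0\le\mathcal D_T^1-\mathcal D_T^N=o(T).$$
2. *Under $\mathbb Q$, the PG update and the one-at-a-time sweep can be coupled for each $T$ so that*
$$\lim_{n\to\infty}\ \sup_{T\ge n}\ \Pr\big(X'_{n:T}\ne X''_{n:T}\big)=0 .$$

By part 1, additional particles do not change the long-run error per observation. By part 2, the two samplers return identical paths outside an initial stretch whose length is bounded in probability as $T$ grows.

### 4.3 Reversing the order

In the *reversed order*, paths are compared first by $x_n$, then by $x_{n-1}$, and so on. If $\mathbf S'_{n-1}$ is listed in this order, then $\mathbf S_n$ is obtained in this order by concatenating the lists $\mathbf S'_{n-1}\times\{b\}$ for $b\in\mathcal X$. The change amounts to exchanging two loops. It leaves the formula for the survival probabilities unchanged, so Lemma 1 and the validity of the samplers still hold.

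**Theorem 3.** *Assume (A1)–(A2) and use the reversed order. There are $c<\infty$ and $\alpha>0$ such that $\mathcal D_T^N\le c\,TN^{-\alpha}$ for all $N$ and $T$.*

## 5 Applications

### 5.1 Example 1: Switching variances and the exchange rate model

Write $Q_b=B(b)B(b)^{\mathrm T}$ and $R_b=D(b)D(b)^{\mathrm T}$.

**Proposition 1.** *Suppose that $A$ and $C$ do not depend on the regime and that $(A,C)$ is detectable. Suppose that some regime $a$ satisfies, for all $b\neq a$,*
$$Q_b\preceq Q_a,\qquad R_b\le R_a,\qquad 0<CQ_bC^{\mathrm T}+R_b<CQ_aC^{\mathrm T}+R_a .$$
*Suppose also that, for all $b,b'\in\mathcal X$ and every column vector $K$,*
$$A(I-KC)Q_b(I-KC)^{\mathrm T}A^{\mathrm T}+Q_{b'}\succ0. \tag{2}$$
*Then (A2) and (A3) hold.*

Condition (2) is automatic when every $Q_b$ is positive definite. The proposition therefore covers the local level model with outliers, and the mixture representation of stochastic volatility of Kim et al. (1998).

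The exchange rate model of Whiteley et al. (2010, Section 5.3) is a random walk observed in stable second-order autoregressive noise with switching variance:
$$
A=\begin{bmatrix}1&0&0\\0&\vartheta_1&\vartheta_2\\0&1&0\end{bmatrix},\qquad C=[\,1\ \ 1\ \ 0\,],\qquad Q_b=\operatorname{diag}(\sigma_\mu^2,\sigma_{\eta,b}^2,0),\qquad R_b=0 .
$$
All the variances are positive. The pair $(A,C)$ is detectable, since the only eigenvalue outside the open unit disc has eigenvector $(1,0,0)^{\mathrm T}$.

To check (2), note that the null space of $Q_{b'}$ is spanned by $(0,0,1)^{\mathrm T}$. If $\kappa$ is the second entry of $K$, then
$$(0,0,1)A(I-KC)=(-\kappa,\,1-\kappa,\,0),$$
and this vector is never in the null space of $Q_b$. Theorems 1–3 thus apply whenever (A1) holds and the largest $\sigma^2_{\eta,b}$ is unique.

### 5.2 Example 2: Multiple change-point model

Let $\mathcal X=\{0,1\}$, and let the $X_n$ be independent with $\Pr(X_n=1)=q\in(0,1)$. Consider
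$$Z_0\sim\mathcal N(0,\sigma^2),\qquad Z_n=(1-X_n)Z_{n-1}+\sigma X_nV_n,\qquad Y_n=Z_n+V'_n,$$
with $\sigma>0$. This is a piecewise constant signal observed in noise. It does not satisfy (A2), but a change erases the past exactly, and this lets us bound $\tau$ in terms of $N$.

**Theorem 4.** *Consider the change-point model, with any $q$ and $\sigma$.*

1. *Use the lexicographic order, and let $N=N_T\le T^{\zeta}$ for some fixed*
$$\zeta<\frac{\sigma^4}{1+2\sigma^2}.$$
*Then $\tau/T\to0$ in $\mathbb Q$-probability as $T\to\infty$. There is $\kappa=\kappa(q,\sigma)>0$ such that $\mathbb Q(\mathcal R_T\ge e^{\kappa T})\to1$, and $\mathcal R_T\to0$ in $\mathbb P$-probability.*

2. *With the reversed order, for all $N$ and $T$,*
$$\mathcal D_T^N\le\frac{T(3+\log N)}{qN}.$$
*In particular, $\mathbb E_{\mathbb P}|\mathcal R_T-1|\to0$ if $N/(T\log T)\to\infty$.*

The exponent in part 1 exceeds one when $\sigma^2>1+\sqrt2$. It exceeds $4$ when $\sigma=3$, and it is unbounded in $\sigma$. No polynomial rule for choosing $N$ therefore works throughout this family.

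To see the effect on PMMH, consider an update that proposes the current parameter value. The ideal marginal sampler would always accept it. By unbiasedness and Jensen's inequality, the mean acceptance probability of PMMH at stationarity is at most $\mathbb E_{\mathbb Q}[1\wedge\mathcal R_T^{-1}]$, which tends to zero in the setting of part 1.

## 6 Discussion and extensions

The order of the paths has no bearing on the validity of discrete PMCMC, but it can decide whether additional particles are useful on long records. The reversed order has the same cost as the lexicographic order and satisfies the bounds of Theorems 3 and 4.

Our negative results are asymptotic. The proof of Theorem 1 gives no useful bound on $\tau$, and the constants in the proof of Theorem 4(1) deteriorate when changes are rare. They do not contradict the good performance reported by Whiteley et al. (2010) on records of a few thousand observations. The change-point model also has specialised exact recursions (Fearnhead and Liu, 2007), and serves here as a test of the generic algorithm.

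Two questions remain open. The first is the true growth of $\tau$ with $N$; we do not claim that the exponent in Theorem 4 is sharp. The second is whether (A3) can be removed. We use it only to approach the synchronised configuration, while the argument that this configuration captures the filter needs only (A1)–(A2).

## Appendix A. Kalman filter estimates

Throughout the appendices, $c$ denotes a finite positive constant whose value may change from line to line. In this appendix it depends only on the model. Put
$$E_n=1+\max_{x\in\mathcal X^n}|e_n(x)|.$$
In case (i) of (A2) put $M_n=\max_{x,x'}|m_n(x)-m_n(x')|$, and in case (ii) put $M_n=2\max_x|m_n(x)|$. These maxima are over all paths, so $E_n$ and $M_n$ are functions of $Y_{1:n}$.

**Lemma 2.** *Assume (A1)–(A2). After increasing $\rho<1$ if necessary, the following hold for $0\le i<n$ and $x\in\mathcal X^n$.*

*(a) We have $\max_{x'}|\mu_n(x')-\mu_n(x)|\le c(1+M_{n-1})$ and*
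$$M_n+E_n\le c\rho^{n-i}M_i+c\sum_{t=i+1}^n\rho^{n-t}(1+|e_t(x)|).$$

*(b) If $x'_{i+1:n}=x_{i+1:n}$, then*
$$|\mu_n(x')-\mu_n(x)|\le c\rho^{n-i}\Big(M_i+\sum_{t=i+1}^{n-1}|e_t(x)|\Big),$$
$$\Big|\log\frac{g_n(Y_n|x')}{g_n(Y_n|x)}\Big|\le c\rho^{n-i}\Big(1+M_i+\sum_{t=i+1}^{n}|e_t(x)|\Big)^2 .$$

*(c) We have $c^{-1}e^{-cE_n^2}\le g_n(Y_n|x)\le c$.*

*(d) Under both $\mathbb P$ and $\mathbb Q$, $\ \mathbb E[(M_n+E_n)^4|\mathcal F_i]\le c(1+M_i)^4$.*

**Proof.** By (A2), the gains are bounded and the $s_n$ are bounded above and away from zero. This gives (c). The first claim of (a) follows from
$$\mu_n(x)=C(x_n)\{A(x_n)m_{n-1}(x)+F(x_n)u_n\}+G(x_n)u_n .$$

The Kalman recursion is
$$m_t(x)=A(x_t)m_{t-1}(x)+F(x_t)u_t+K_t(x)e_t(x). \tag{3}$$
For $d_t=m_t(x')-m_t(x)$, subtraction gives
$$d_t=\Lambda_t(x')d_{t-1}+\{K_t(x')-K_t(x)\}e_t(x)+\varrho_t . \tag{4}$$
The remainder $\varrho_t$ vanishes if $x_t=x_t'$. It is bounded in case (i), and has norm at most $c(1+|m_{t-1}(x)|)$ in case (ii).

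In case (i), iterating (4) gives the bound on $M_n$. In case (ii), iterating (3) first gives a bound of the same form on $|m_t(x)|$. We substitute it in (4) and absorb the resulting factor $n-t$ by increasing $\rho$. Finally $E_n\le c(1+M_{n-1}+|e_n(x)|)$, which completes (a).

For (b), the Kalman covariance recursion gives, when $x_t=x'_t$,
$$\Sigma_t(x')-\Sigma_t(x)=\Lambda_t(x')\{\Sigma_{t-1}(x')-\Sigma_{t-1}(x)\}\Lambda_t(x)^{\mathrm T}.$$
Hence, for $i<t\le n$,
$$|s_t(x')-s_t(x)|+|K_t(x')-K_t(x)|\le c\rho^{t-i}. \tag{5}$$
Iterating (4) with $\varrho_t=0$ gives $|d_t|\le c\rho^{t-i}(M_i+\sum_{j=i+1}^t|e_j(x)|)$, and so the first bound. The second follows because the log ratio is at most
$$c\,|s_n(x')-s_n(x)|\,(1+e_n(x)^2)+c\,|\mu_n(x')-\mu_n(x)|\,(|e_n(x)|+|e_n(x')|)$$
in absolute value.

For (d), take $x=X_{1:n}$ in (a). Under either law, $e_t(X_{1:t})$ is a centred Gaussian variable of bounded variance given $\mathcal F_{t-1}$ and $X_{1:t}$. Minkowski's inequality gives the result. ∎

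We will use (b) in the following form. For any two paths that agree after time $i$, the absolute log ratio at time $n$ is at most
$$\delta_{i,n}:=c\rho^{n-i}\Big(M_i+\sum_{t=i+1}^nE_t\Big)^2,\qquad\text{and}\qquad \mathbb E\,\delta_{i,n}\le c(n-i)^2\rho^{n-i}. \tag{6}$$

**Proof of Proposition 1.** The covariance recursion is monotone in the previous covariance and in the noise covariances. Thus $\Sigma_n(x)\preceq\Sigma_n(a,\dots,a)$, and the latter is bounded by detectability. Also $s_n(x)\ge\min_b(CQ_bC^{\mathrm T}+R_b)>0$, so the gains are bounded.

Fix a path. Let $\Pi_n$ be the predictive covariance of $Z_n$, and let $\Phi_n=A(I-K_nC)$. Then $\Pi_{n+1}\succeq\Phi_n\Pi_n\Phi_n^{\mathrm T}+Q_{x_{n+1}}$. Applying this twice, and using (2) on a compact set of gains, gives
$$\Pi_{n+2}\succeq\Phi_{n+1}\Phi_n\Pi_n\Phi_n^{\mathrm T}\Phi_{n+1}^{\mathrm T}+\epsilon I,$$
where $\epsilon>0$ does not depend on the path. Since $\Pi_n\preceq cI$,
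$$\Phi_{n+1}\Phi_n\Pi_n\Phi_n^{\mathrm T}\Phi_{n+1}^{\mathrm T}\preceq(1-\epsilon/c)\Pi_{n+2}.$$
Also $\Pi_n\succeq\epsilon I$ for $n\ge3$. Products of consecutive $\Phi_n$ therefore decay geometrically, uniformly over paths. As $\Lambda_n\cdots\Lambda_{i+1}=(I-K_nC)\Phi_{n-1}\cdots\Phi_{i+1}A$, assumption (A2) holds.

Let $2\gamma=\min_{b\ne a}\{C(Q_a-Q_b)C^{\mathrm T}+R_a-R_b\}$. If $x'_n\ne a$, monotonicity gives $s_n(x')\le s_n(a,\dots,a)-2\gamma$. If $x$ ends with $k$ copies of $a$, then (5) gives $s_n(x)\ge s_n(a,\dots,a)-c\rho^k$. Taking $k$ large proves (A3). ∎

## Appendix B. Proofs

**Proof of Lemma 1.** Given $(X_{1:n-1},Y_{1:n-1})$, the variables $U_{1:n-1}$ are independent of the future of the model. Suppose that $X_{1:n-1}$ has law $w_{n-1}$ given $\mathcal F_{n-1}$. Then $Y_n$ has conditional density $\widehat p_n$, and by Bayes' formula $X_{1:n}$ has law $W_n$ given $\mathcal G_n$.

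Given $\mathcal G_n$, the joint density of $(X_{1:n},U_n)$ at $(x,u)$ is
$$\frac{W_n(x)}{\pi_n(x)}\,\mathbb I[x\text{ survives when }U_n=u].$$
This is the weight $w_n(x)$ produced by $u$, and it sums to one over $x$. Hence $U_n$ is uniform and $X_{1:n}$ has law $w_n$ given $\mathcal F_n$. Induction completes the proof. ∎

### B.1 Two properties of the pruning step

The first lemma shows that an almost synchronised population moves together.

**Lemma 3.** *Suppose that $\mathbf S'_{n-1}=\{z_1<\dots<z_N\}$ and that all its weights are $1/N$. Put*
$$v_i(b)=f(b|z_i)g_n(Y_n|z_i,b),\qquad \phi(b)=v_1(b)\Big/\sum_{b'}v_1(b').$$
*Suppose that $|\log\{v_i(b)/v_1(b)\}|\le\delta$ for all $i,b$, and that $e^{2\delta}\max_b\phi(b)\le1$. Then all survivors at time $n$ have weight $1/N$. Outside a set of values of $U_n$ of measure at most $2rN(e^{2\delta}-1)$, we have $\mathbf S_n'=\mathbf S'_{n-1}\times\{b\}$ for some $b$.*

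**Proof.** We have $e^{-2\delta}\phi(b)\le NW_n(z_i,b)\le e^{2\delta}\phi(b)\le1$. Hence $\lambda_n=N$, $\pi_n=NW_n$, and the new weights are $1/N$.

Label the regimes $1,\dots,r$. Put $\bar\phi(b)=\sum_{b'\le b}\phi(b')$ and $\eta=N(e^{2\delta}-1)$. In lexicographic order, the endpoints of the interval of $(z_i,b)$ are within $\eta$ of $i-1+\bar\phi(b-1)$ and $i-1+\bar\phi(b)$. If $\bar\phi(b-1)+\eta<U_n<\bar\phi(b)-\eta$, then $(z_i,b)$ survives for every $i$. The values of $U_n$ that satisfy this for no $b$ have measure at most $2r\eta$. ∎

The second lemma shows that a suitable large observation protects a whole group of paths, while $U_n$ can save one more. Call a path *ripe* if it ends with $k$ copies of $a$, as in (A3).

**Lemma 4.** *Assume (A1)–(A3). There is $\Gamma<\infty$, depending only on the model and $N$, with the following property. Suppose that $|\mathbf S'_{n-1}|=N$ and that the ratio of any two weights $w_{n-1}$ is at most $e^\Omega$. Let $\mathcal H\subset\mathbf S_n$ be a set of ripe paths, let $h_0\in\mathcal H$, and suppose that $|\mu_n(h)-\mu_n(h_0)|\le\Delta$ for all $h\in\mathcal H$. Let $L\ge(1+\Omega+\Delta^2)^{1/2}$, with all these choices $\mathcal F_{n-1}$-measurable.*

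*Then there is an $\mathcal F_{n-1}$-measurable unit interval $J\subset[\mu_n(h_0),\mu_n(h_0)+\Gamma L]$ such that, on $\{Y_n\in J\}$, every $x\in\mathbf S_n$ ending with $a$ satisfies*
$$\Pr(\mathcal H\cup\{x\}\subset\mathbf S'_n\,|\,\mathcal G_n)\ge W_n(x)/2$$
*under both $\mathbb P$ and $\mathbb Q$.*

**Proof.** Translate the observation axis so that $\mu_n(h_0)=0$. Let $\mathcal B$ be the set of the $N(r-1)$ paths in $\mathbf S_n$ that do not end with $a$. By (A2)–(A3), there is a constant $\epsilon\in(0,1)$ such that
$$\frac{(1-\epsilon)^2}{2s_n(x')}-\frac{(1+\epsilon)^2}{2s_n(h)}\ge\epsilon\qquad(h\in\mathcal H,\ x'\in\mathcal B).$$

Take $\Gamma_0\ge1/\epsilon$, and put $y_j=\Gamma_0L(4/\epsilon)^j$ for $0\le j\le|\mathcal B|$. The intervals $(\epsilon y_j,4y_j)$ are disjoint, so one of them contains none of the means $\mu_n(x')$ with $x'\in\mathcal B$. For the first such $j$, let $J=[y_j,y_j+1]$.

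If $y\in J$, then $|y-\mu_n(x')|\ge(1-\epsilon)y$ and $|y-\mu_n(h)|\le(1+\epsilon)y$. Thus, on $\{Y_n\in J\}$,
$$\frac{W_n(h)}{W_n(x')}\ge c^{-1}\exp(\epsilon\Gamma_0^2L^2-\Omega)\ge2|\mathcal B|,$$
provided that $\Gamma_0$ is large enough. It follows that $W_n(h)\ge2W_n(\mathcal B)$ for every $h\in\mathcal H$.

If $\pi_n=1$ on $\mathcal H$, the required probability is $\pi_n(x)\ge W_n(x)$. Otherwise $\lambda_nW_n(h)<1$ for some $h\in\mathcal H$, so $\sum_{x'\in\mathcal B}\pi_n(x')\le1/2$. With probability at least $1/2$, no member of $\mathcal B$ survives. The survivors are then exactly the $N$ paths ending with $a$. ∎

### B.2 Proof of Theorem 1

The argument for part 1 applies to both laws. Fix $c_0<\infty$ and a time $n_0$ with $r^{n_0}\ge N$. We will show that
$$\Pr(\tau<\infty\,|\,\mathcal F_{n_0})\ge\epsilon_0\quad\text{on }\{M_{n_0}\le c_0\}, \tag{7}$$
for a constant $\epsilon_0>0$. In proving (7), constants are deterministic and may depend on the model, $N$ and $c_0$, but not on $n_0$.

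A *prescribed step of size $L$* is the requirement that $Y_n$ fall in a given $\mathcal F_{n-1}$-measurable unit interval, all of whose points are within $L$ of some $\mu_n(x)$. Under either law, the conditional density of $Y_n$ is a mixture of the $g_n(\cdot|x)$. Suppose that $M_{n-1}$ and $L$ are bounded by constants. Lemma 2(a),(c) then give three facts:

* The step has conditional probability at least a positive constant.
* After it, $M_n$ and $E_n$ are bounded by a constant.
* Every ratio $W_n(z,b)/w_{n-1}(z)$ is at least a positive constant.

We will make a constant number of such steps. Some also impose a requirement on $U_n$, whose conditional probability is at least a positive constant.

*Step 1: a lower bound on the weights.* Make $\ell$ prescribed steps of size one, where $r^\ell>N$. Each multiplies the weights by at least a constant $\epsilon\in(0,1)$, and pruning can only increase the weight of a survivor.

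The heaviest path at time $n_0$ has weight at least $1/N$. Its $r^\ell$ extensions cannot all survive, so at some step $n$ a path of weight at least $\epsilon^\ell/N$ is discarded. At that step $\lambda_n^{-1}>\epsilon^\ell/N$. By (1), every weight at time $n_0+\ell$ is at least $\epsilon^{2\ell}/N$.

*Step 2: making every survivor ripe.* We use $N$ rounds of $k$ steps. At the start of round $j$ we have $j-1$ designated ripe survivors, and we choose one other survivor. At each step of the round, we require the extensions by $a$ of all these $j$ paths to survive.

For $j=1$, we use steps of size one and the bound $\pi_n\ge W_n$. For $j>1$, we use Lemma 4, with $\mathcal H$ the extensions of the designated paths and $x$ the extension of the other one. By induction over the steps, $M_{n-1}$ is bounded above and the weights are bounded below by positive constants. Hence $\Omega$, $\Delta$ and $L$ can be taken constant, and $W_n(x)$ is bounded below.

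Round $j$ ends with $j$ distinct ripe survivors. At time $n_1=n_0+\ell+Nk$, all survivors are therefore ripe. Let $\Omega_0$ be the logarithm of the largest ratio of their weights, and let $c_1$ be a constant bounding $\Omega_0$ and $M_{n_1}$.

*Step 3: equalising the weights.* At times $n=n_1+j$ for $j\ge1$, apply Lemma 4 with $\mathcal H=\mathbf S'_{n-1}\times\{a\}$, and require all of $\mathcal H$ to survive. Take $h_0$ to be its first member. We first show that this can be continued indefinitely with a bounded increasing sequence of values $L=L_j$.

Put $L_0=1+c_1$. At step $j$, let $\Delta_j=\max_{h\in\mathcal H}|\mu_n(h)-\mu_n(h_0)|$. Let $\theta_j$ be the largest log ratio of the $g_n(Y_n|h)$ over $\mathcal H$, and let $\Omega_j$ be the largest log ratio of the weights after the step. The innovation of the first path at step $t$ is at most $\Gamma L_t$ in absolute value. Lemma 2(b) gives
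$$\Delta_{j+1}\le c_2(j+1)\rho^{j+1}L_j,\qquad\theta_j\le c_2j^2\rho^jL_j^2 .$$
All parents end with $a$, so their transition probabilities agree. By (1), pruning does not increase the largest ratio of weights. Hence $\Omega_j\le\Omega_{j-1}+\theta_j$.

By induction, the condition $L_j^2\ge1+\Omega_{j-1}+\Delta_j^2$ of Lemma 4 holds for every $j\geq1$ if we define
$$L_{j+1}^2=L_j^2\big\{1+c_2j^2\rho^j+c_2^2(j+1)^2\rho^{2j+2}\big\},\qquad j\ge0.$$
The corresponding infinite product converges, so $\sup_jL_j<\infty$. Thus $\theta_j\to0$ at a deterministic rate. By Lemma 2(a), $M_{n_1+j}+E_{n_1+j}\le c_3$ for a constant $c_3$ independent of $j$.

By (A1) and Lemma 2(c), there is now a constant $\eta>0$ such that, at each of these steps, the total weight of the children of any parent is at least $1+\eta$ times the weight of its child $a$. Therefore
$$W_n(z,a)\le\frac{e^{\theta_j}}{1+\eta}\,w_{n-1}(z),\qquad\text{and so}\qquad \max w_n\le\frac1N\vee\frac{e^{\theta_j}}{1+\eta}\max w_{n-1}.$$
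There is thus a constant $j_0$ such that all weights equal $1/N$ after any number $j\ge j_0$ of these steps. We stop after $j_1\ge j_0$ steps, with $j_1$ chosen below.

*Step 4: capture.* From time $n_1+j_1$ onwards nothing is prescribed. For $j>j_1$, consider the event
$$\mathcal E_j=\{E^2_{n_1+t}\le\alpha t\text{ for all }j_1<t\le j\}\in\mathcal G_{n_1+j}.$$
Suppose that $\mathcal E_j$ holds, and that the survivors at time $n_1+j-1$ have equal weights and agree after time $n_1$.

By (6), the first hypothesis of Lemma 3 holds with $\delta=c_4j^3\rho^j$, where $c_4$ does not depend on $j_1$. By (A1) and Lemma 2(c), a sufficiently small fixed $\alpha>0$ gives
$$1-\max_b\phi(b)\ge\min_b\phi(b)\ge c^{-1}e^{-c\alpha j}\ge c^{-1}\rho^{j/2}.$$
If $j_1$ is large, the second hypothesis therefore also holds for every $j>j_1$.

Since $U_n$ is uniform given $\mathcal G_n$, we may sum the bound of Lemma 3 over the first time at which the survivors fail to move together. Lemma 2(d) and Markov's inequality control the failure of the events $\mathcal E_j$. Given the prescribed steps, the probability that $\tau>n_1+j_1$ is at most
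$$\sum_{j>j_1}\Big\{\frac{c(1+c_3)^4}{\alpha^2j^2}+2rN\big(e^{2c_4j^3\rho^j}-1\big)\Big\}.$$
Choose $j_1$ so that this is at most $1/2$. This proves (7).

*Conclusion.* By Lemma 2(d) and Fatou's lemma, $\liminf_nM_n<\infty$ almost surely. Hence (7) gives $\limsup_n\Pr(\tau<\infty|\mathcal F_n)>0$ almost surely. By Lévy's zero–one law, these conditional probabilities converge to $\mathbb I[\tau<\infty]$. Part 1 follows.

For part 2, the particle estimate is $0$ or $1$ whenever $n\ge\tau+2$. By (A1) and Lemma 2(c), changing coordinate $n-1$ of a path changes its posterior probability by a factor of at most $c\exp\{c(E_{n-1}^2+E_n^2)\}$, where $c$ now depends only on the model. The exact probability is thus at distance at least
$$c^{-1}\exp\{-c(E_{n-1}^2+E_n^2)\}$$
from $\{0,1\}$. By Jensen's inequality and Lemma 2(d), the mean of this quantity is bounded below independently of $n$ and $N$. Since $\mathbb P(\tau>n-2)\to0$, the claim follows. ∎

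### B.3 Proof of Theorem 2

By (6), almost surely $\sum_{t>i}t\,\delta_{i,t}<\infty$ for every $i$, and hence for $i=\tau$. Under $\mathbb Q$ the true path always survives. For $n\ge\tau+2$, every $z\in\mathbf S'_{n-1}$ therefore agrees with $X_{1:n-1}$ after time $\tau$, including in its last coordinate.

For part 1, put $\ell_n=\log\{\widehat p^{\,1}_n(Y_n)/\widehat p_n(Y_n)\}$. Then $|\ell_n|\le\delta_{\tau,n}$ for $n\ge\tau+2$, so $\sum_n\ell_n$ converges almost surely.

By Lemma 2(c), $|\ell_n|\le cE_n^2$, which is bounded in $L^2$. Hence $\mathbb E_{\mathbb Q}\ell_n\to0$. Given $\mathcal F_{n-1}$ and $X_{1:n-1}$, the observation $Y_n$ has density $\widehat p^{\,1}_n$. The conditional mean of $\ell_n$ is therefore a Kullback–Leibler divergence, and is non-negative. The identity $\mathcal D^1_T-\mathcal D^N_T=\sum_{n\le T}\mathbb E_{\mathbb Q}\ell_n$ completes the proof of part 1.

For part 2, condition on $(X,Y,U)$, and suppose that both updates have produced the same values $x_{n+1:T}$. Put
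$$\psi_z(b)=p(X_n=b,X_{n+1:T}=x_{n+1:T},Y_{n:T}\,|\,X_{1:n-1}=z,Y_{1:n-1}).$$
Backward sampling chooses $b$ with probability proportional to $\sum_zw_{n-1}(z)\psi_z(b)$. The Gibbs sweep chooses it with probability proportional to $\psi_{X_{1:n-1}}(b)$.

For $n\ge\tau+2$, the ratio of these two expressions lies in $[e^{-\Theta_n},e^{\Theta_n}]$, where $\Theta_n=\sum_{t\ge n}\delta_{\tau,t}$. The normalised laws are then within $2\Theta_n$ in total variation. Coupling maximally at each site gives, for every $T\geq n$,
$$\Pr(X'_{n:T}\ne X''_{n:T})\le\mathbb Q(\tau>n-2)+\mathbb E_{\mathbb Q}\Big[\mathbb I[\tau\le n-2]\Big(1\wedge2\sum_{t\ge n}\Theta_t\Big)\Big].$$
The right-hand side does not depend on $T$, and it tends to zero by dominated convergence. ∎

### B.4 Proof of Theorem 3

Let $h_{n,x}$ be the density of $Y_{n+1:T}$ given $X_{1:n}=x$ and $Y_{1:n}$. Write $w_nh_n$ and $W_nh_n$ for the corresponding mixtures. The identity
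$$(w_{n-1}h_{n-1})(Y_{n:T})=\widehat p_n(Y_n)\,(W_nh_n)(Y_{n+1:T})$$
shows that $\mathcal R_T$ is the product over $n<T$ of the ratios $(w_nh_n/W_nh_n)(Y_{n+1:T})$. By Lemma 1,
$$\mathcal D_T^N=\sum_{n=1}^{T-1}\mathbb E_{\mathbb Q}\,\mathrm{KL}(w_nh_n\,\|\,W_nh_n). \tag{8}$$

Partition $\mathcal X^n$ into classes, each consisting of all paths with a given suffix. Let $\omega_j$ and $\omega_j'$ be the masses of class $j$ under $W_n$ and $w_n$. The chain rule and joint convexity of relative entropy give
$$\mathrm{KL}(w_nh_n\,\|\,W_nh_n)\le\sum_j\omega_j'\log\frac{\omega_j'}{\omega_j}+\max_{x\sim x'}\mathrm{KL}(h_{n,x}\,\|\,h_{n,x'}), \tag{9}$$
where $x\sim x'$ means that the paths are in the same class.

If $\lambda_n=\infty$, then $\omega'=\omega$. Otherwise, in the reversed order, class $j$ occupies a single interval, of length at most $\lambda_n\omega_j$. Its number of survivors takes one of two adjacent integer values, and has mean equal to this length. Its variance is therefore at most $\lambda_n\omega_j$.

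By (1), $\omega_j'-\omega_j$ equals this number minus its mean, divided by $\lambda_n$. Given $\mathcal G_n$, the mass $\omega'_j$ thus has mean $\omega_j$ and variance at most $\omega_j/N$. Jensen's inequality, under the law with density $\omega'_j/\omega_j$, yields
$$\mathbb E_{\mathbb Q}\Big[\omega_j'\log\frac{\omega_j'}{\omega_j}\,\Big|\,\mathcal G_n\Big]\le\omega_j\log\Big(1+\frac1{N\omega_j}\Big)\le\frac1N\wedge\sqrt{\frac{\omega_j}N}. \tag{10}$$

Now classify paths by their last $\ell\wedge n$ regimes, where $\ell\ge1$. The first term in (9) has mean at most $r^\ell/N$. The second vanishes if $n\le\ell$.

For $n>\ell$, bound the second term by the divergence between the joint laws of $(X_{n+1:T},Y_{n+1:T})$. The transition factors cancel because $x_n=x_n'$. Apply Lemma 2(b) with $i=n-\ell$ to each remaining factor. Under the first law, the future innovations along the continuation of $x$ have bounded second moments. The divergence is therefore at most
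$$c\sum_{j\ge1}\rho^{\ell+j}\Big\{\Big(M_{n-\ell}+\sum_{t=n-\ell+1}^nE_t\Big)^2+j^2\Big\},$$
whose mean is at most $c\ell^2\rho^\ell$.

We obtain $\mathcal D^N_T\le T(r^\ell/N+c\ell^2\rho^\ell)$. Taking $\ell=1+\lfloor\log N/(2\log r)\rfloor$ proves the theorem. ∎

### B.5 Proof of Theorem 4

The *run length* of $x\in\{0,1\}^n$ is $k=n+1-\max(\{1\}\cup\{t:x_t=1\})$. For such a path,
$$\Sigma_n(x)=\frac{\sigma^2}{1+k\sigma^2},\qquad m_n(x)=\Sigma_n(x)\sum_{t=n-k+1}^nY_t . \tag{11}$$
Its child $1$ has predictive density $g^*=\mathcal N(0,s^*)$, where $s^*=1+\sigma^2$. Its child $0$ has predictive mean $m_n(x)$ and variance in $[1,s^\circ]$, where $s^\circ=1+\sigma^2/(1+\sigma^2)<s^*$. Put
$$\beta=\frac{s^\circ}{s^*-s^\circ}=\frac{1+2\sigma^2}{\sigma^4}.$$

Let $\bar Y_n=\max_{k\le n}k^{-1}\sum_{t=n-k+1}^n|Y_t|$, so that $|m_n(x)|\le\bar Y_n$ for every path. Wiener's dominated ergodic theorem (Krengel, 1985, Section 1.6) bounds the $L^4$ norm of the maximal average of a stationary sequence by $4/3$ times the $L^4$ norm of one term. Applied to the time reversal of the stationary sequence $\{Y_n\}$, it gives $\sup_n\mathbb E\bar Y_n^4<\infty$.

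We also need a bound on how well regimes can be guessed. Let $\psi_0$ and $\psi_1$ be the non-degenerate Gaussian densities of $(Y_1,Y_2,Z_2)$ given $X_{1:2}=(1,0)$ and $X_{1:2}=(1,1)$. Put
$$\chi=1-\int q(1-q)\psi_0\wedge q^2\psi_1\in(0,1).$$
Both patterns begin with a change, which erases the past. Consequently:

$(*)$ Conditionally on all the model variables up to time $n-2$, a rule that also sees $(Y_{n-1},Y_n,Z_n)$ guesses $X_n$ correctly with probability at most $\chi$.

We now prove part 1, working under $\mathbb Q$. Constants do not depend on $N$ or $T$.

*Step 1: the largest weight is of order $1/N$.* Let $\bar p(x_{1:j},y_{1:j})$ denote the joint density of $(X_{1:j},Y_{1:j})$. We claim that
$$\int\max_{x_{1:j}}\bar p(x_{1:j},y_{1:j})\,dy_{1:j}\le\chi^{\lfloor j/2\rfloor}. \tag{12}$$
The left-hand side is the best probability of guessing $X_{1:j}$ from $Y_{1:j}$. It can only increase if we reveal $Z_0,Z_2,Z_4,\dots$ and ask only for $X_2,X_4,\dots$. These regimes are then conditionally independent, and the law of $X_{2t}$ depends only on $(Z_{2t-2},Y_{2t-1},Y_{2t},Z_{2t})$. The best success probability is the expected product of the largest atoms of these laws. By $(*)$, each factor has conditional mean at most $\chi$ given the past, which proves (12).

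Define
$$\Psi_{i,n}=\frac{\max_{x}\bar p(x,Y_{i+1:n})}{\prod_{t=i+1}^n\widehat p_t(Y_t)} .$$
By Lemma 1, the denominator is the density of $(Y_{i+1:n},U_{i+1:n-1})$ given $\mathcal F_i$. So (12) gives $\mathbb E_{\mathbb Q}\Psi_{i,n}\le\chi^{\lfloor(n-i)/2\rfloor}$.

For $i\ge1$ we also have
$$p(x_{i+1:n},y_{i+1:n}\,|\,x_{1:i},Y_{1:i})\le\sqrt{1+(n-i)\sigma^2}\;e^{c\bar Y_i^2}\,\bar p(x_{i+1:n},y_{i+1:n}). \tag{13}$$
To see this, suppose that $x_{i+1:n}$ begins with exactly $j$ zeros. If $j=0$, the two densities agree. Otherwise their ratio is the ratio of the $\mathcal N(m_i,\Sigma_i+1/j)$ density to the $\mathcal N(0,\sigma^2+1/j)$ density, evaluated at the mean of $y_{i+1:i+j}$. This is at most
$$\sqrt{1+j\sigma^2}\,\exp\Big\{\frac{m_i^2}{2(\sigma^2-\Sigma_i)}\Big\},$$
and $\sigma^2-\Sigma_i\ge\sigma^4/(1+\sigma^2)$.

Put $H_n=N\max w_n$. Suppose that $w_n(x)>1/N$. Let $i$ be the last earlier time with $w_i(x_{1:i})\le1/N$, or $i=0$ if there is none. By (1), pruning has not altered the weight of this path after time $i$. Hence (13) gives
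$$H_n\le1+N\Psi_{0,n}+\sum_{i=1}^{n-1}\sqrt{1+(n-i)\sigma^2}\;e^{c\bar Y_i^2}\,\Psi_{i,n}.$$

Choose $\alpha>0$ with $e^{c\alpha}\sqrt\chi<1$. The event that $\bar Y_i^2\le v+\alpha(n-i)$ for all $i\le n$ fails with probability at most $c\sum_{j\ge0}(v+\alpha j)^{-2}$, which tends to zero as $v\to\infty$. On this event, $H_n$ is bounded by a variable whose mean is at most $N\chi^{\lfloor n/2\rfloor}$ plus a constant depending on $v$.

Consequently, for each $\epsilon>0$ there is $c_0<\infty$ such that
$$\mathbb Q(H_n\le c_0,\ \bar Y_n\le c_0)\ge1-\epsilon\qquad\text{whenever }N\chi^{\lfloor n/2\rfloor}\le1. \tag{14}$$
Call the time $n$ *good* if this event occurs.

*Step 2: synchronisation after a good time.* For a survivor $z$ at time $t-1$, put
$$o_t(z)=\frac{(1-q)g_t(Y_t|z,0)}{q\,g^*(Y_t)},\qquad\bar o_t=\sum_zw_{t-1}(z)o_t(z).$$
Then
$$W_t(z,1)=\frac{w_{t-1}(z)}{1+\bar o_t},\qquad W_t(z,0)=\frac{w_{t-1}(z)\,o_t(z)}{1+\bar o_t}. \tag{15}$$

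Let $n$ be good, and require that $|Y_{n+j}-(-1)^jL|\le1$ for $j=1,\dots,\ell$. Because the signs alternate, (11) shows that every path at time $n+j-1$ has
$$(-1)^jm_{n+j-1}\le c_0+1,\qquad|m_{n+j-1}|\le L+c_0+1 .$$
Its mean is therefore at a distance between $L-c_0-2$ and $2L+c_0+2$ from $Y_{n+j}$.

Since $s^\circ<s^*$, we can fix $L$, and then $\eta>0$, both independent of $j$ and $\ell$, so that $\eta\le o_{n+j}(z)\le1$ for all $z$. By (1) and (15),
$$H_{n+j}\le1\vee\frac{H_{n+j-1}}{1+\eta}.$$
Fix $\ell$ with $(1+\eta)^\ell\ge c_0$. At time $n+\ell$ there are then $N$ survivors of equal weight, with means bounded by $c_1=L+c_0+1$. Since $\widehat p_t\ge qg^*$, these $\ell$ requirements have conditional probability at least a positive constant.

At the next time $t=n+\ell+1$, if $Y_t\ge c_1$, then
$$o_t(z)\le c\exp\Big\{\frac{Y_t^2}{2s^*}-\frac{(Y_t-c_1)^2}{2s^\circ}\Big\}.$$
Because $1/s^\circ-1/s^*=1/(\beta s^*)$, this is at most $1/(2N)$ whenever $Y_t\ge y_N$, for a threshold satisfying $y_N^2=(2\beta s^*+o(1))\log N$. As $\widehat p_t\ge qg^*$, the event $Y_t\geq y_N$ has conditional probability at least $N^{-\beta-o(1)}$.

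On this event, (15) gives $\lambda_t=N$, and the survival probabilities of the children $0$ sum to at most $1/2$. With conditional probability at least $1/2$, all $N$ survivors then end with $1$ and have equal weights.

Let $\tau_0$ be the first time at which such a configuration occurs. The survivors then have identical Kalman statistics. Repeated use of Lemma 3 with $\delta=0$ shows that $\tau\le\tau_0$ almost surely. We have shown that, for each $\beta'>\beta$, there is $\epsilon'>0$ such that, for all $N$,
$$\mathbb Q(\tau_0\le n+\ell+1\,|\,\mathcal F_n)\ge\epsilon'N^{-\beta'}\qquad\text{if }n\text{ is good}. \tag{16}$$

*Step 3: repeated attempts.* Choose $\beta'>\beta$ with $\beta'\zeta<1$, and fix $\delta\in(0,1)$. For large $T$, we can choose $J_T\ge\delta T/\{3(\ell+1)\}$ times in $[\delta T/2,\delta T-\ell-1]$, spaced $\ell+1$ apart. The bound (14) applies to all of them. By Markov's inequality, at least half are good with probability at least $1-2\epsilon$.

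Applying (16) at the successive good times gives
$$\mathbb Q(\tau_0>\delta T)\le2\epsilon+(1-\epsilon'T^{-\beta'\zeta})^{J_T/2}.$$
Letting $T\to\infty$ and then $\epsilon\to0$ proves that $\tau_0/T\to0$ in probability.

*Step 4: the likelihood estimate.* For $n>\tau_0$ we have $\widehat p_n=\widehat p^{\,1}_n$. At all times, both densities lie between $qg^*$ and $1$. By the Cauchy–Schwarz inequality,
$$\mathbb E_{\mathbb Q}\Big|\sum_{n\le T}\log\frac{\widehat p_n(Y_n)}{\widehat p^{\,1}_n(Y_n)}\Big|\le c\sum_{n\le T}\mathbb Q(\tau_0\ge n)^{1/2}=o(T). \tag{17}$$
It remains to study the one-particle estimate.

Let $p_n$ be the density of $Y_n$ given $Y_{1:n-1}$. Let $d$ be the Hellinger metric, with $d(g,g')^2=1-\int\sqrt{gg'}$, and put $d_n=d(p_n,\widehat p^{\,1}_n)$. Let $p^\circ_{n+1}$ be the density that $\widehat p^{\,1}_{n+1}$ equals when $X_n=1$. It is determined by $Y_n$.

If $n\ge2$ and $X_n=0$, then $\widehat p^{\,1}_{n+1}-p^\circ_{n+1}$ is $1-q$ times a difference of two Gaussian densities. By (11), the ratio of their variances is bounded away from one. Thus $d(\widehat p^{\,1}_{n+1},p^\circ_{n+1})\ge2\epsilon_1$ for some $\epsilon_1=\epsilon_1(q,\sigma)>0$.

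Consider the rule that guesses $X_n=1$ exactly when $d(p_{n+1},p^\circ_{n+1})<\epsilon_1$. It uses only $Y_{1:n}$, and whenever it is wrong we have $d_{n+1}\ge\epsilon_1$. By $(*)$, its number of errors at even times before $T$ stochastically dominates a binomial variable with parameters $\lfloor(T-1)/2\rfloor$ and $1-\chi$. With probability tending to one, therefore,
$$\sum_{n\le T}d_n^2\ge\kappa T,\qquad\text{where }\kappa=\epsilon_1^2(1-\chi)/4 .$$

Given $(X_{1:n-1},Y_{1:n-1})$, the observation $Y_n$ has density $\widehat p^{\,1}_n$. Hence the product
$$\prod_{n\le T}\frac{\{p_n(Y_n)/\widehat p^{\,1}_n(Y_n)\}^{1/2}}{1-d_n^2}$$
has mean one, and it is at most $T$ with probability at least $1-1/T$. It follows that, with probability tending to one,
$$\sum_{n\le T}\log\frac{\widehat p^{\,1}_n(Y_n)}{p_n(Y_n)}\ge2\kappa T-2\log T.$$
Together with (17), this gives $\mathbb Q(\mathcal R_T\ge e^{\kappa T})\to1$.

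Finally, since $\mathcal R_T=d\mathbb Q/d\mathbb P$, for every $\epsilon>0$,
$$\mathbb P(\mathcal R_T>\epsilon)\le e^{-\kappa T}+\epsilon^{-1}\mathbb Q(\mathcal R_T<e^{\kappa T})\to0 .$$
This completes the proof of part 1.

For part 2, note that (8)–(10) do not use (A2). Classify paths by their run length $k$. Each class consists of all paths with a given suffix. The density $h_{n,x}$ is the same for all members of a class, so the second term in (9) vanishes. By Lemma 1, $\mathbb E_{\mathbb Q}\,\omega_k\le(1-q)^{k-1}$.

The last bound in (10) is concave in $\omega_j$, so
$$\frac{\mathcal D^N_T}T\le\frac1N\sum_{j\ge0}\big(1\wedge\sqrt N\,e^{-qj/2}\big)\le\frac1N\Big(1+\frac{2+\log N}q\Big)\le\frac{3+\log N}{qN}.$$
Pinsker's inequality gives $\mathbb E_{\mathbb P}|\mathcal R_T-1|\le(2\mathcal D_T^N)^{1/2}$, and the last claim follows. ∎

## References

Andrieu, C., A. Doucet and R. Holenstein (2010). Particle Markov chain Monte Carlo methods. *J. R. Stat. Soc. B* 72, 269–342.

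Bérard, J., P. Del Moral and A. Doucet (2014). A lognormal central limit theorem for particle approximations of normalizing constants. *Electron. J. Probab.* 19.

Carter, C. K. and R. Kohn (1996). Markov chain Monte Carlo in conditionally Gaussian state space models. *Biometrika* 83, 589–601.

Cérou, F., P. Del Moral and A. Guyader (2011). A nonasymptotic theorem for unnormalized Feynman–Kac particle models. *Ann. Inst. H. Poincaré Probab. Statist.* 47, 629–649.

Del Moral, P. (2004). *Feynman–Kac Formulae*. Springer.

Douc, R., O. Cappé and E. Moulines (2005). Comparison of resampling schemes for particle filtering. arXiv:cs/0507025.

Fearnhead, P. (1998). *Sequential Monte Carlo Methods in Filter Theory*. D.Phil. thesis, University of Oxford.

Fearnhead, P. and P. Clifford (2003). On-line inference for hidden Markov models via particle filters. *J. R. Stat. Soc. B* 65, 887–899.

Fearnhead, P. and Z. Liu (2007). On-line inference for multiple changepoint problems. *J. R. Stat. Soc. B* 69, 589–605.

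Gerber, M., N. Chopin and N. Whiteley (2019). Negative association, ordering and convergence of resampling methods. *Ann. Statist.* 47, 2236–2260.

Gerlach, R., C. Carter and R. Kohn (2000). Efficient Bayesian inference for dynamic mixture models. *J. Amer. Statist. Assoc.* 95, 819–828.

Kim, S., N. Shephard and S. Chib (1998). Stochastic volatility: likelihood inference and comparison with ARCH models. *Rev. Econ. Stud.* 65, 361–393.

Kitagawa, G. (1996). Monte Carlo filter and smoother for non-Gaussian nonlinear state space models. *J. Comput. Graph. Statist.* 5, 1–25.

Krengel, U. (1985). *Ergodic Theorems*. de Gruyter.

Lee, A., S. S. Singh and M. Vihola (2020). Coupled conditional backward sampling particle filter. *Ann. Statist.* 48, 3066–3089.

Pitt, M. K., R. Silva, P. Giordani and R. Kohn (2012). On some properties of Markov chain Monte Carlo simulation methods based on the particle filter. *J. Econometrics* 171, 134–151.

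Propp, J. G. and D. B. Wilson (1996). Exact sampling with coupled Markov chains and applications to statistical mechanics. *Random Structures Algorithms* 9, 223–252.

Snæbjarnarson, V., S. Kiegeland, M. de Prada Corral, R. Cotterell and T. Vieira (2026). Stochastic estimation of transduced language models. arXiv:2608.27428.

Whiteley, N., C. Andrieu and A. Doucet (2010). Efficient Bayesian inference for switching state-space models using discrete particle Markov chain Monte Carlo methods. arXiv:1011.2437.
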